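\documentclass[12pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{ntheorem}
\usepackage{bbm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{appendix}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tstar}{\mathbf{t}^*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Clustering Standard Errors After Matching With Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Researchers who run a two-way fixed effects (2WFE) regression on a matched sample often cluster standard errors by unit, which is known to be invalid. For matching without replacement, the remedy is to cluster by matched set. We ask whether any choice of clusters is valid for matching with replacement, where matched sets overlap, and obtain three results. First, no outcome-free rule that forms clusters of bounded size, or clusters of units with similar covariates, gives a consistent variance estimator for all outcome distributions. Second, merging the matched sets that overlap leads to a percolation transition. With at least two covariates and two matches, this method fails once controls are reused beyond a critical rate, even under a constant treatment effect, and its coverage falls to zero as reuse grows. Third, valid clusters exist, and their size may grow arbitrarily slowly. We construct a cluster variable from covariates and matches alone under which the ordinary cluster-robust variance estimator and the cluster bootstrap are consistent. The same variable works for all outcomes and for pairwise, pooled and event-study regressions, whether or not they are correctly specified.
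\end{abstract}

\newpage

\section{Introduction}

A common strategy in difference-in-differences (DiD) studies matches each treated unit to its $M$ nearest never-treated units, which we call controls, and then runs a two-way fixed effects (2WFE) regression that weights each control by how often it was matched. \citet{LV} show that the standard errors from this regression, clustered by unit, are generally inconsistent and can err in either direction.\footnote{References to their notation and results are to the February 2026 version. The December 2026 revision adds the joint distribution of the cohort-specific estimators and standard errors for their aggregates.} They recommend replacing the regression standard errors with variance estimators designed for matching.

Their result leaves open whether the fault lies with the cluster-robust formula or only with the choice of clusters. For matching without replacement it is the latter: \citet{AS} show that clustering by matched set is valid, even in a misspecified regression. With replacement, however, one control can serve several treated units and several treatment cohorts, so the matched sets no longer partition the sample. In this paper we treat the partition as something to be chosen. We ask whether one column of cluster labels, computed without looking at outcomes, can make the usual regression output correct.

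Our first result is that no fine clustering can do so. Suppose that clusters have bounded size, or that each one occupies a bounded number of small regions of the covariate space. Then there is an outcome distribution under which the variance is overstated by a fixed factor with non-vanishing probability. The obstacle is a control whose weight exceeds one. Its trend cancels within its cluster only if the cluster holds two or more similar treated units, and such a cluster overcounts treatment effect heterogeneity.

Our second result concerns the most direct extension of clustering by matched set, which merges matched sets whenever they share a control. With one match, one covariate or little reuse of controls, the merged clusters are small. The variance estimator is then consistent under a constant conditional treatment effect and conservative otherwise. With at least two matches and two covariates there is a critical rate of reuse above which a giant cluster forms. Beyond that point the estimator is inconsistent even with a constant effect and normal errors, and the coverage of its confidence interval tends to zero as reuse increases.

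Our third result is that a valid clustering nevertheless exists. Instead of grouping similar units, we spread them across clusters so that each cluster resembles a small matched study of its own, and we calibrate the randomness in the composition of the clusters to reproduce sampling variation. The cluster-robust variance estimator and the cluster bootstrap are then consistent for any number of clusters $G\to\infty$ with $G=o(n)$, and for fixed $G$ the usual test with $t_{G-1}$ critical values is asymptotically exact. Together with the first result, this locates the boundary: bounded clusters fail, and any diverging cluster size is enough.

These results add to the literature on inference after matching with replacement. Consistent variance estimators for differences in matched means are given by \citet{AI06}, \citet{MSM} and \citet{LV}, and \citet{CH} derive the limiting variance. \citet{AC} propose combining variance estimators clustered by matched pair and by unit. The ordinary bootstrap fails for fixed $M$ \citep{AI08}. Remedies include resampling terms built from an estimated outcome regression \citep{OR} and letting $M$ diverge \citep{LH}. Our standard errors keep $M$ fixed, use no estimate of a conditional mean or variance, and cover general misspecified regressions in which cohorts share controls. They thus extend the conclusions of \citet{AS} to matching with replacement.

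The paper is also related to work on the level at which to cluster \citep{AAIW,CR}, where the candidate clusters come from the sampling or assignment mechanism. In a design-based setting, \citet{KR} build a conservative variance estimator from the connected components of a different graph, which records the potential outcomes that cannot be observed together. Our construction borrows the idea of random groups from survey sampling \citep[Ch.~2]{Wolter} and the systematic rounding of \citet{Madow}. Inference with a fixed number of clusters follows \citet{IM} and \citet{BCH}.

Finally, percolation has been studied for nearest-neighbor graphs with one type of point \citep{HM} and for two-type graphs with a fixed connection radius \citep{IY,Penrose}. The graph created by matching is a two-type nearest-neighbor graph, whose degrees are studied by \citet{SW}. We analyze it with the classical path-counting and contour arguments \citep[Ch.~1]{Grimmett}.

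Section \ref{sec:setup} introduces the regressions and their variance. Section \ref{sec:narrow} gives the impossibility result, Section \ref{sec:perc} studies merged matched sets, Section \ref{sec:valid} constructs valid clusters and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{Setup and Post-Matching Regressions}\label{sec:setup}

We work in the framework of \citet{LV}. Unit $i=1,\ldots,n$ has outcomes $Y_i=(Y_{i1},\ldots,Y_{iT})'$, covariates $X_i\in\mathbb{R}^q$ and a first treatment period $t_i^*$, with $t_i^*=\infty$ for controls. The index $s$ ranges over the treated cohorts. Cohort $s$ has population share $p_s>0$, sample size $N_s$ and covariate density $f_s$. For the controls these are $p_\infty>0$, $N_0$ and $f_0$. Let $\tstar=(t_1^*,\ldots,t_n^*)$, and let $\F$ be the $\sigma$-field generated by $\tstar$ and the covariates.

\begin{assumption}[Sampling and identification]\label{assu:samp}
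The observations $(Y_i,t_i^*,X_i)$ are iid. Treatment is not anticipated, and the untreated potential outcomes satisfy parallel trends conditional on $X_i$.
\end{assumption}

\begin{assumption}[Regularity conditions]\label{assu:reg}$ $
\begin{enumerate}
\item The densities $f_0$ and $f_s$ have a common compact and convex support $\cX$, and each satisfies $\sup_\cX f\le\kappa\inf_\cX f$ for a constant $\kappa<\infty$.
\item In each cohort and among controls, the mean of $Y_i$ given $X_i=x$ is Lipschitz in $x$, the conditional fourth moments are bounded, and the eigenvalues of the conditional covariance matrix are bounded away from zero.
\end{enumerate}
\end{assumption}

Each treated unit is matched with replacement to its $M$ nearest controls in Euclidean distance, with $M$ fixed. Let $K_M(i,s)$ be the number of units in cohort $s$ that use $i$ as a match, and let $K_M(i)=\sum_sK_M(i,s)$. Both are zero if $i$ is treated. The weight of unit $i$ in the comparison for cohort $s$ is
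\[w_{is}=\1(t_i^*=s)+K_M(i,s)/M,\]
and the matched sample consists of the units with some positive weight. Statistics may be defined arbitrarily on the event, of vanishing probability, that they cannot be computed.

We consider weighted least squares estimators of the form
\begin{equation}\label{eq:wls}
\hat\beta=\arg\min_b\sum_s\sum_iw_{is}\norm{A_sY_i-Z_{is}b}^2,
\end{equation}
where $A_s$ is a fixed matrix and $Z_{is}=Z_s(t_i^*,X_i)$ is a matrix of regressors that is Lipschitz in $X_i$. The pooled post-matching 2WFE estimator is obtained when $A_s$ removes unit means and $Z_{is}$ holds the demeaned period and treatment indicators. Stacked event studies and regressions with covariate-by-period interactions also have this form.

Let $\psi_{is}(b)=Z_{is}'(A_sY_i-Z_{is}b)$ and $\hat H=\sum_s\sum_iw_{is}Z_{is}'Z_{is}$. We assume throughout that
\[H=\sum_sp_s\,\E[Z_s(s,X_i)'Z_s(s,X_i)+Z_s(\infty,X_i)'Z_s(\infty,X_i)\,|\,t_i^*=s]\]
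is nonsingular. Define
\[g_s^1(x)=\E[\psi_{is}(\beta)|t_i^*=s,X_i=x],\quad g_s^0(x)=\E[\psi_{is}(\beta)|t_i^*=\infty,X_i=x],\quad h_s=g_s^1+g_s^0,\]
where the estimand $\beta$ is the unique solution of $\sum_sp_s\E[h_s(X_i)|t_i^*=s]=0$. Let $\xi_i=\sum_sw_{is}(\psi_{is}(\beta)-\E[\psi_{is}(\beta)|t_i^*,X_i])$. The matching bias and the variance of $\hat\beta$ are:
\begin{align*}
B_n&=\hat H^{-1}\sum_s\sum_i\left(\frac{K_M(i,s)}{M}-\1(t_i^*=s)\right)g_s^0(X_i),\\
V_n&=H^{-1}\left(\sum_sp_s\E[h_s(X_i)h_s(X_i)'|t_i^*=s]+\frac1n\sum_i\V[\xi_i|\F]\right)H^{-1}.
\end{align*}
Call a vector $a$ nondegenerate if $a'V_na$ is bounded away from zero with probability approaching one. The next lemma adapts the argument of \citet{AI06} to \eqref{eq:wls}.

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{assu:samp} and \ref{assu:reg}, $\hat H/n\to_\P H$, $B_n=O_\P((\log n/n)^{1/q})$ and $\hat\beta-\beta-B_n=O_\P(n^{-1/2})$. For nondegenerate $a$,
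\[\sqrt n\,a'(\hat\beta-\beta-B_n)/\sqrt{a'V_na}\to_\mathcal{D}\mathcal N(0,1).\]
\end{lemma}

A \emph{clustering rule} partitions the matched sample using the cohorts, the covariates and possibly a randomization device independent of the data. It may depend on the distribution of $(t_i^*,X_i)$, but not on the outcomes or their distribution. The cluster-robust variance estimator for the resulting clusters $c$ is
\[\hat V=\hat H^{-1}\Big(\sum_c\hat S_c\hat S_c'\Big)\hat H^{-1},\qquad\hat S_c=\sum_{i\in c}\sum_sw_{is}\psi_{is}(\hat\beta).\]
We say that it is consistent if $n\hat V-V_n\to_\P0$.

Our negative results concern the simplest case of \eqref{eq:wls}, the pairwise matched DiD estimator $\hat\tau$ of \citet{LV}. Fix a cohort $s$ and let $\Delta\bar Y_i$ be the average outcome over the included periods $t\ge s$ minus the average over the included periods $t<s$. The 2WFE regression with weights $w_{is}$ is equivalent to a weighted regression of $\Delta\bar Y_i$ on a constant and $\1(t_i^*=s)$. Let $\mu_1(x)$ and $\mu_0(x)$ be the conditional means of $\Delta\bar Y_i$ in cohort $s$ and among controls. Then $\tau(x)=\mu_1(x)-\mu_0(x)$ is the conditional average effect on the treated, and the estimand is $\tau=\E[\tau(X_i)|t_i^*=s]$. The entries of $V_n$ and $\hat V$ that correspond to $\hat\tau$ are:
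\begin{align}
V_n^\tau&=\frac{\V[\tau(X_i)|t_i^*=s]}{p_s}+\frac1{np_s^2}\sum_iw_{is}^2\,\V[\Delta\bar Y_i|t_i^*,X_i],\label{eq:Vtau}\\
\hat V^\tau&=\frac1{N_s^2}\sum_c\bigg(\sum_{i\in c:\,t_i^*=s}(\Delta\bar Y_i-\hat\mu_1)-\sum_{j\in c:\,t_j^*=\infty}w_{js}(\Delta\bar Y_j-\hat\mu_0)\bigg)^2,\label{eq:Vhat}
\end{align}
where $\hat\mu_1$ and $\hat\mu_0$ are the weighted means of $\Delta\bar Y_i$ in the two groups. With one unit per cluster, $\hat V^\tau$ is the naive estimator studied by \citet{LV}. Under their conditions, $V_n^\tau$ converges to their asymptotic variance $V(s,\lambda)$.

\section{Clustering at a Fine Level}\label{sec:narrow}

Let $D_n(L,\delta)$ be the number of matched units that belong to clusters whose covariate values cannot be covered by $L$ balls of radius $\delta$. We call a rule \emph{narrow} if for every $\varepsilon>0$ there is an $L$ such that
\[\limsup_n\E[D_n(L,\delta)]/n\le\varepsilon\quad\text{for every }\delta>0.\]
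A rule is narrow if the size of the cluster of a randomly chosen matched unit is bounded in probability. This includes clustering by unit, and clustering by matched set after assigning each shared control to one of its sets. Clustering by covariate strata of shrinking diameter is also narrow, however many units the strata contain.

\begin{theorem}\label{thm:narrow}
Fix $M$, a cohort $s$ and a distribution of $(t_i^*,X_i)$ satisfying Assumption \ref{assu:reg}(1). There is a $\gamma>0$ such that, for every narrow clustering rule, some outcome distribution satisfying Assumptions \ref{assu:samp} and \ref{assu:reg} has
\[\limsup_n\P[n\hat V^\tau\ge(1+\gamma)V_n^\tau]>0.\]
\end{theorem}

Theorem \ref{thm:narrow} shows that the failure of clustering by unit cannot be repaired by a better choice of small clusters. The outcome distribution does not change with $n$, and $\gamma$ does not depend on the rule.

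To see the reason, suppose that in a small region of $\cX$ a cluster has $u$ treated units and control weight $v$. The common trend enters the cluster's residual with coefficient $u-v$ although it does not enter \eqref{eq:Vtau}, so we need $u=v$. The squared deviation of $\tau(x)$ from $\tau$ is then counted $u^2$ times instead of $u$ times, so we also need $u\le1$. The two requirements conflict at any control that is used more than $M$ times. Such controls do not exist without replacement, but with replacement they make up a positive share of the sample.

\section{Clustering on Merged Matched Sets}\label{sec:perc}

Join each unit in cohort $s$ to its $M$ matches. The connected components of this graph form the finest partition that keeps every matched set together. In each component the control weights add up to the number of treated units, as in a matched set without replacement. Let $\hat V^\tau_\mathsf{cc}$ be \eqref{eq:Vhat} with these clusters, and let $n(i)$ be the number of treated units in the component of $i$. The behavior of $\hat V^\tau_\mathsf{cc}$ depends on the \emph{reuse rate}
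\[\zeta=Mp_s/p_\infty,\]
which is the limit of the average of $K_M(j,s)$ over controls. We refer to the case $\Delta\bar Y_i=\tau\1(t_i^*=s)+\epsilon_i$, with $\epsilon_i\sim\mathcal N(0,1)$ independent of $(t_i^*,X_i)$, as the \emph{benchmark model}.

\begin{theorem}\label{thm:perc}
Under Assumptions \ref{assu:samp} and \ref{assu:reg}, there is a constant $\zeta_0=\zeta_0(q,\kappa)>0$ such that the following hold.
\begin{enumerate}
\item If $M=1$, $q=1$ or $\zeta\le\zeta_0$, then
\[n\hat V^\tau_\mathsf{cc}=V_n^\tau+\frac n{N_s^2}\sum_{i:\,t_i^*=s}(n(i)-1)(\tau(X_i)-\tau)^2+o_\P(1),\]
and $\hat V^\tau_\mathsf{cc}$ is consistent if and only if $\tau(x)$ is constant.
\item If $M\ge2$ and $q\ge2$, there is a critical value $\zeta^*=\zeta^*(M,f_0,f_s)$ such that, in the benchmark model, $\hat V^\tau_\mathsf{cc}$ is consistent when $\zeta<\zeta^*$ and inconsistent when $\zeta>\zeta^*$. This value lies between $\zeta_0$ and a finite constant that depends only on $q$ and $\kappa$.
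\item If $M\ge2$ and $q\ge2$, then for every $\varepsilon>0$ there is a finite $\bar\zeta(q,\kappa,\varepsilon)$ such that, in the benchmark model with $\zeta\ge\bar\zeta$,
\[\limsup_n\P\Big[|\hat\tau-\tau|\le1.96\,(\hat V^\tau_\mathsf{cc})^{1/2}\Big]\le\varepsilon.\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:perc} shows that this rule moves from conservative to arbitrarily misleading as controls become scarce. Above $\zeta^*$, the share of treated units in the largest component does not vanish. Since the cluster residuals sum to zero, a component that holds nearly all units has a residual close to zero, and most of the variance goes unrecorded. This happens although $\hat\tau$ is unbiased and conditionally normal in the benchmark model. The bounds on $\zeta^*$ do not depend on $M$, so with two or more covariates any design becomes supercritical when enough matches are used.

\begin{remark}[A single match]
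For $M=1$ each component is one control with its treated units. Let $e_s(x)=\P[t_i^*=s|X_i=x]$. Under the conditions of \citet{LV}, their limits for the moments of $K_M(i,s)$ show that the excess term in part 1 converges to
\[\frac{\alpha(1,q)}{p_s^2}\,\E\left[\frac{e_s(X_i)^2}{e_\infty(X_i)}(\tau(X_i)-\tau)^2\right],\]
where $\alpha(M,q)$ is the constant of \citet{CH} and $\alpha(1,1)=3/2$. In the simulation design of \citet{LV} with heterogeneous effects and $n=1{,}000$, the limit formulas give a true standard error of $0.239$, against $0.209$ when clustering by unit and $0.371$ when clustering by component.
\end{remark}

\section{Valid Clusters and Inference}\label{sec:valid}

We now return to the general regression \eqref{eq:wls}, with any number of cohorts. Theorem \ref{thm:narrow} points to clusters that are spread over the covariate space. We build them so that, in each cluster, the number of treated units in any region fluctuates as it would in a random subsample, and the control weight follows those fluctuations. A control that serves several cohorts cannot follow all of them at once. We therefore spread such controls evenly and adjust only those that serve a single cohort.

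\subsection{Construction}

Choose a number of clusters $G=G_n\ge2$, and divide $\cX$ into cells $b$ using a grid of cubes of side $\ell_n$. Call a matched control \emph{exclusive} to $s$ if only cohort $s$ uses it, and \emph{shared} if several cohorts use it. Let $n_{bs}$ be the number of units of cohort $s$ in cell $b$, and let $W_{bs}$ be the total weight of the controls in $b$ that are exclusive to $s$. Set
\[\bar n_{bs}=\max\{n_{bs},W_{bs},1\},\qquad\rho_{bs}=W_{bs}/\bar n_{bs},\qquad m_{bs}=1+\lfloor W_{bs}^2/\bar n_{bs}\rfloor.\]
The \emph{balanced clustering} is formed in three steps, with all draws independent.
\begin{enumerate}
\item For each $b$ and $s$, draw $m_{bs}$ labels uniformly from $\{1,\ldots,G\}$. Let $\pi_{bsc}$ be the fraction of them equal to $c$.
\item Within cell $b$, set the target share of cluster $c$ to $\pi_{bsc}$ for controls exclusive to $s$, to $1/G$ for shared controls, and to $\rho_{bs}\pi_{bsc}+(1-\rho_{bs})/G$ for units of cohort $s$.
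\item Form strata of matched units with the same cell, the same $t_i^*$ and the same vector $(K_M(i,s))_s$. In a stratum with $N$ units and target shares $(\pi_c)$, order the units at random and draw $U$ uniformly on $(0,1)$. Assign the $k$-th unit to the first cluster $c$ with $\pi_1+\cdots+\pi_c\ge(k-U)/N$.
\end{enumerate}
With one cohort, this amounts to splitting the treated units in each cell approximately at random and then splitting the controls of each weight in the same proportions. The matches, the weights and the point estimate are unchanged. A treated unit and its own matches will usually lie in different clusters.

\subsection{Inference}

Let $\hat\beta^*$ be the estimator \eqref{eq:wls} computed from $G$ clusters drawn with replacement, with units keeping their original weights. Let $\P^*$ denote probability over these draws.

\begin{theorem}\label{thm:valid}
Suppose that Assumptions \ref{assu:samp} and \ref{assu:reg} hold, $\ell_n\to0$ and $G/(n\ell_n^q)\to0$. Under the balanced clustering, for every regression \eqref{eq:wls} and every nondegenerate $a$:
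\begin{enumerate}
\item If $G\to\infty$, then $n\hat V-V_n\to_\P0$.
\item If $G$ is fixed, then
\[\frac{a'(\hat\beta-\beta-B_n)}{\sqrt{\frac G{G-1}\,a'\hat Va}}\to_\mathcal{D}t_{G-1}.\]
If $G\to\infty$, the limit is $\mathcal N(0,1)$.
\item If $G\to\infty$, then
\[\sup_z\left|\P^*[\sqrt n\,a'(\hat\beta^*-\hat\beta)\le z]-\P[\sqrt n\,a'(\hat\beta-\beta-B_n)\le z]\right|\to_\P0.\]
\item All but $o_\P(n)$ matched units belong to clusters with at most $4Mn/G$ units.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:valid}, the cluster variable can be generated once, stored with the matching weights and passed to standard regression software for every later outcome and specification. For any $G=o(n)$, the conditions hold if $\ell_n$ shrinks slowly enough. Part 4 therefore shows that the restriction on cluster size in Theorem \ref{thm:narrow} cannot be relaxed to any diverging bound.

\begin{remark}[Bias]
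The variance estimator is consistent in every dimension, including when $B_n$ dominates the sampling error. Confidence intervals for $\beta$ must still account for $B_n$. It is negligible when $q=1$. Otherwise one can subtract any estimator $\hat B_n$ with $\hat B_n-B_n=o_\P(n^{-1/2})$, as in \citet{AI11}, and keep the same standard error. For the pooled 2WFE regression, $\beta$ itself contains the pooling bias found by \citet{LV}, which no choice of clusters affects.
\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:valid} is asymptotic for a fixed distribution. It calls for cells that are small and yet contain many units per cluster, which is demanding when $q$ is large. We do not study finite-sample performance or the optimal choice of $\ell_n$ and $G$. Theorem \ref{thm:narrow} concerns one-way clustering, and does not restrict multiway or matching-specific variance estimators.
\end{remark}

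\section{Conclusion}\label{sec:concl}

After matching with replacement, the cluster-robust formula can be valid, but not with the clusters that the matching itself suggests. Small clusters cannot both cancel trends and count treatment effect heterogeneity correctly. Merging overlapping matched sets is conservative when controls are plentiful, and with several covariates and matches it breaks down when they are scarce. Clusters that are spread across the covariate space and balanced within it avoid both problems, and give valid standard errors and bootstrap inference for general post-matching regressions in staggered designs.

\newpage

\begin{thebibliography}{99}
\bibitem[Abadie et~al.(2023)]{AAIW} Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023): ``When Should You Adjust Standard Errors for Clustering?'' \emph{Quarterly Journal of Economics}, 138, 1--35.
\bibitem[Abadie and Imbens(2006)]{AI06} Abadie, A. and G. W. Imbens (2006): ``Large Sample Properties of Matching Estimators for Average Treatment Effects,'' \emph{Econometrica}, 74, 235--267.
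\bibitem[Abadie and Imbens(2008)]{AI08} Abadie, A. and G. W. Imbens (2008): ``On the Failure of the Bootstrap for Matching Estimators,'' \emph{Econometrica}, 76, 1537--1557.
\bibitem[Abadie and Imbens(2011)]{AI11} Abadie, A. and G. W. Imbens (2011): ``Bias-Corrected Matching Estimators for Average Treatment Effects,'' \emph{Journal of Business \& Economic Statistics}, 29, 1--11.
\bibitem[Abadie and Spiess(2022)]{AS} Abadie, A. and J. Spiess (2022): ``Robust Post-Matching Inference,'' \emph{Journal of the American Statistical Association}, 117, 983--995.
\bibitem[Austin and Cafri(2020)]{AC} Austin, P. C. and G. Cafri (2020): ``Variance Estimation When Using Propensity-Score Matching with Replacement with Survival or Time-to-Event Outcomes,'' \emph{Statistics in Medicine}, 39, 1623--1640.
\bibitem[Barbour and Hall(1984)]{BH} Barbour, A. D. and P. Hall (1984): ``On the Rate of Poisson Convergence,'' \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95, 473--480.
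\bibitem[Bester et~al.(2011)]{BCH} Bester, C. A., T. G. Conley, and C. B. Hansen (2011): ``Inference with Dependent Data Using Cluster Covariance Estimators,'' \emph{Journal of Econometrics}, 165, 137--151.
\bibitem[Chen and Han(2024)]{CH} Chen, S. and F. Han (2024): ``Limit Theorems of Matching Estimators with a Fixed Number of Matches,'' arXiv:2411.05758, revised May 2026.
\bibitem[de Chaisemartin and Ramirez-Cuellar(2024)]{CR} de Chaisemartin, C. and J. Ramirez-Cuellar (2024): ``At What Level Should One Cluster Standard Errors in Paired and Small-Strata Experiments?'' \emph{American Economic Journal: Applied Economics}, 16, 193--212.
\bibitem[Grimmett(1999)]{Grimmett} Grimmett, G. (1999): \emph{Percolation}, 2nd ed., Springer.
\bibitem[H\"aggstr\"om and Meester(1996)]{HM} H\"aggstr\"om, O. and R. Meester (1996): ``Nearest Neighbor and Hard Sphere Models in Continuum Percolation,'' \emph{Random Structures \& Algorithms}, 9, 295--315.
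\bibitem[Ibragimov and M\"uller(2010)]{IM} Ibragimov, R. and U. K. M\"uller (2010): ``$t$-Statistic Based Correlation and Heterogeneity Robust Inference,'' \emph{Journal of Business \& Economic Statistics}, 28, 453--468.
\bibitem[Iyer and Yogeshwaran(2012)]{IY} Iyer, S. K. and D. Yogeshwaran (2012): ``Percolation and Connectivity in AB Random Geometric Graphs,'' \emph{Advances in Applied Probability}, 44, 21--41.
\bibitem[Klosin and Roth(2026)]{KR} Klosin, S. and J. Roth (2026): ``Simple Standard Errors for Complicated (Quasi-)Experimental Designs,'' arXiv:2610.12674.
\bibitem[Lin and Han(2024)]{LH} Lin, Z. and F. Han (2024): ``On the Consistency of Bootstrap for Matching Estimators,'' arXiv:2410.23525.
\bibitem[Liu and Vazquez-Bare(2026)]{LV} Liu, Y. and G. Vazquez-Bare (2026): ``Post-Matching Two-Way Fixed Effects Estimation,'' arXiv:2602.13453.
\bibitem[Madow(1949)]{Madow} Madow, W. G. (1949): ``On the Theory of Systematic Sampling, II,'' \emph{Annals of Mathematical Statistics}, 20, 333--354.
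\bibitem[Meng et~al.(2025)]{MSM} Meng, X., A. Smith, and L. Miratrix (2025): ``Variance Estimation after Matching or Re-weighting,'' arXiv:2506.11317.
\bibitem[Otsu and Rai(2017)]{OR} Otsu, T. and Y. Rai (2017): ``Bootstrap Inference of Matching Estimators for Average Treatment Effects,'' \emph{Journal of the American Statistical Association}, 112, 1720--1732.
\bibitem[Penrose(2014)]{Penrose} Penrose, M. D. (2014): ``Continuum AB Percolation and AB Random Geometric Graphs,'' \emph{Journal of Applied Probability}, 51A, 333--344.
\bibitem[Stegehuis and Weedage(2022)]{SW} Stegehuis, C. and L. Weedage (2022): ``Degree Distributions in AB Random Geometric Graphs,'' \emph{Physica A}, 586, 126460.
\bibitem[Wolter(2007)]{Wolter} Wolter, K. M. (2007): \emph{Introduction to Variance Estimation}, 2nd ed., Springer.
\end{thebibliography}

\newpage

\appendix
\appendixpage
\renewcommand{\theapplemma}{A\arabic{applemma}}

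\section{Auxiliary Results}

Assumptions \ref{assu:samp} and \ref{assu:reg} are maintained throughout, and $C$ denotes a constant that may change between appearances. For a treated unit $i$, let $R_i$ be the distance to its $M$-th match, and let $R=\max_iR_i$. Let $\mathcal E_n$ be the event that $N_0\ge np_\infty/2$ and that $N_s/(N_0-1)$ is within a factor of two of $p_s/p_\infty$ for every $s$. Note that $\P[\mathcal E_n]\to1$.

Parts 1 and 2 of the first lemma are versions of bounds in \citet{AI06}, with the dependence on $M$ made explicit. Part 4 is a version of a concentration result in \citet{CH}.

\begin{applemma}\label{lem:basic}$ $
\begin{enumerate}
\item For treated $i$ and $r>0$, $\P[R_i>r|\tstar]\le\exp(M-N_0r^q/C)$. Hence $R=O_\P((\log n/n)^{1/q})$.
\item On $\mathcal E_n$, for a control $j$ and an integer $k\ge1$, $\E[K_M(j,s)^k|\tstar]\le C(k,q,\kappa)(\zeta+\zeta^k)$, where $\zeta=Mp_s/p_\infty$. Hence $\sum_i(1+K_M(i))^k=O_\P(n)$.
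\item For any open ball $O\subset\cX$, $\liminf_nn^{-1}\E[\#\{j:X_j\in O,\,K_M(j,s)>M\}]>0$.
\item Let $v_i=v(t_i^*,X_i,(K_M(i,s))_s)$ for a fixed function with $|v(t,x,(k_s)_s)|\le C(1+\sum_sk_s)^2$. Then $n^{-1}\sum_iv_i-\omega_n\to_\P0$ for a bounded nonrandom sequence $\omega_n$.
\end{enumerate}
\end{applemma}

In the graph of Section \ref{sec:perc}, let $\theta_n$ be the largest share of cohort $s$ contained in one component.

\begin{applemma}\label{lem:graph}$ $
\begin{enumerate}
\item There is a $\zeta_0(q,\kappa)>0$ such that, if $M=1$, $q=1$ or $\zeta\le\zeta_0$, then with probability approaching one every component has covariate diameter at most $(\log n)^3n^{-1/q}$ and at most $(\log n)^{3q+1}$ units.
\item If $M,q\ge2$ and $\varepsilon>0$, there is a finite $\zeta_1(q,\kappa,\varepsilon)$ such that $\limsup_n\E[1-\theta_n]\le\varepsilon$ whenever $\zeta\ge\zeta_1$.
\item Fix $M$, $f_0$ and $f_s$. If $\theta_n\to_\P0$ for some shares $(p_s,p_\infty)$, then the same holds for all shares with a strictly smaller reuse rate.
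\end{enumerate}
\end{applemma}

The last two lemmas concern the balanced clustering under the conditions of Theorem \ref{thm:valid}. The number of cells is $J=O(\ell_n^{-q})$, so $JG=o(n)$.

\begin{applemma}\label{lem:cells}
The largest number of units in a cell is $o_\P(n)$. For each $s$,
\[\sum_b(\bar n_{bs}-n_{bs})=o_\P(n),\qquad\sum_b\left|W_{bs}^2/m_{bs}-n_{bs}\right|=o_\P(n).\]
\end{applemma}

\begin{applemma}\label{lem:totals}
Let $g_s^1,g_s^0$ be any real Lipschitz functions, $h_s=g_s^1+g_s^0$ and
\[y_i=\sum_s\{\1(t_i^*=s)g_s^1(X_i)+K_M(i,s)g_s^0(X_i)/M\}.\]
Let $d_1,d_2,\ldots$ list all the labels drawn in step 1 of the construction. Then
\[\sum_{i\in c}y_i-\frac1G\sum_iy_i=T_c+r_c,\qquad T_c=\sum_kz_k\left(\1(d_k=c)-\frac1G\right),\qquad\sum_cr_c^2=o_\P(n),\]
where the $z_k$ are $\F$-measurable, $\max_kz_k^2=o_\P(n)$ and $n^{-1}\sum_kz_k^2\to_\P\sum_sp_s\E[h_s(X_i)^2|t_i^*=s]$. In particular, $\sum_c(T_c+r_c)^2=O_\P(n)$.
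\end{applemma}

\section{Proofs of Main Results}

\subsection*{Proof of Lemma \ref{lem:clt}}

For Lipschitz $g$, comparing each treated unit with its matches gives
\begin{equation}\label{eq:lip}
\Big|\sum_jK_M(j,s)g(X_j)/M-\sum_{i:\,t_i^*=s}g(X_i)\Big|\le CnR.
\end{equation}
By Lemma \ref{lem:basic}(1) and the law of large numbers, $\hat H/n\to_\P H$ and $B_n=O_\P(R)$. With $h_\infty=0$, the normal equations give
\[\hat\beta-\beta-B_n=\hat H^{-1}\Big(\sum_ih_{t_i^*}(X_i)+\sum_i\xi_i\Big).\]
Fix any vector $a$. Here and in the proof of Theorem \ref{thm:valid}, write $g_s^1$, $g_s^0$, $h_s$ and $\xi_i$ for the scalars obtained after premultiplying by $a'H^{-1}$. Let $\Omega=\sum_sp_s\E[h_s(X_i)^2|t_i^*=s]$ and $v_i=\V[\xi_i|\F]$, so that $a'V_na=\Omega+n^{-1}\sum_iv_i$. By Lemma \ref{lem:basic}(4), it suffices to argue along subsequences on which $n^{-1}\sum_iv_i\to_\P\omega$ for a constant $\omega$.

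The $\F$-measurable sum $n^{-1/2}\sum_ih_{t_i^*}(X_i)$ has iid mean-zero terms and converges to $\mathcal N(0,\Omega)$. Given $\F$, the $\xi_i$ are independent with mean zero, and $\sum_i\E[\xi_i^4|\F]\le C\sum_i(1+K_M(i))^4=O_\P(n)$. By Lyapunov's theorem, the conditional characteristic function of $n^{-1/2}\sum_i\xi_i$ converges in probability to that of $\mathcal N(0,\omega)$. The two sums are thus asymptotically independent, and $\sqrt n\,a'(\hat\beta-\beta-B_n)\to_\mathcal{D}\mathcal N(0,\Omega+\omega)$. $\square$

\subsection*{Proof of Theorem \ref{thm:narrow}}

We construct a finite family of outcome distributions and bound the average of $\hat V^\tau$ over the family from below.

\paragraph{Constants.} Call a control heavy if $K_M(j,s)>M$, and let $I_n$ be the number of heavy controls. By Lemma \ref{lem:basic}(3),
\[\gamma=\frac1{8M^2}\liminf_n\frac{\E[I_n]}n\in(0,1/8].\]
Take $L$ from the definition of a narrow rule with $\varepsilon=\gamma/2$. Choose $\eta\in(0,1/4)$ and an integer $m>Lq$ such that $\vartheta=(1-Lq/m)(1-4\eta)^2$ satisfies
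\begin{equation}\label{eq:theta}
\vartheta(1+2\gamma)>(1+\gamma)(1+\gamma/4).
\end{equation}
Choose $\ell>0$ with $\ell^q\sup f_s<\eta^2/L$, and let $\delta=\ell/(5m)$ and $D_n=D_n(L,\delta)$. The variable $\Gamma_n=I_n/(2M^2)-2D_n$ is at most $n$ and has mean at least $(3\gamma-o(1))n$. Hence
\begin{equation}\label{eq:Gamma}
\P[\Gamma_n\ge2\gamma n]\ge\gamma-o(1).
\end{equation}
By Lemma \ref{lem:basic}(2), we can choose $\sigma>0$ such that $2\sigma^2\sum_iw_{is}^2/(np_s)\le\gamma/4$ with probability at least $1-\gamma/2$ for large $n$.

\paragraph{Outcome distributions.} For $k=0,\ldots,m-1$, consider the grid of cubes of side $\ell$ shifted by $k\ell/m$ in every coordinate. For each cube $b$ of this grid that meets $\cX$, let $\varphi_b(x)=\min\{1,\mathrm{dist}(x,b^c)/\delta\}$. Given signs $\chi_b=\pm1$, the function $g=\sum_b\chi_b\varphi_b$ is Lipschitz and $|g|\le1$. Consider the two models
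\[(\mu_1,\mu_0)=(g,0)\qquad\text{and}\qquad(\mu_1,\mu_0)=(g,g),\]
in which $\Delta\bar Y_i$ has independent $\mathcal N(0,\sigma^2)$ errors. They arise from $Y_{it}(0)=\mu_0(X_i)\1(t\ge s)+u_{it}$, with iid normal $u_{it}$, a treatment effect $\mu_1(X_i)-\mu_0(X_i)$ in cohort $s$ and no effect in other cohorts. Both assumptions therefore hold. We define all these models using the same cohorts, covariates, errors and clusters. By \eqref{eq:Vtau}, with probability at least $1-\gamma/2$, the two values of $V_n^\tau$ add up to at most $(1+\gamma/4)/p_s$ for every $(k,\chi)$.

\paragraph{Averaging over signs.} Call a cluster covered if its covariates lie in $L$ balls of radius $\delta$. The boundary hyperplanes of different grids in a given direction are at least $5\delta$ apart, so each ball comes within $\delta$ of a boundary in at most $q$ grids. A covered cluster is therefore \emph{clean} for at least $m-Lq$ grids, in the sense that it meets at most $L$ cubes and $\varphi_b(X_i)=\1(X_i\in b)$ for all of its units and all $b$.

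Fix a grid and a clean cluster. Let $u_b$ be its number of cohort-$s$ units in cube $b$ and $v_b$ its control weight there. Let $P_b$ and $P_b'$ be the weighted sample means of $\varphi_b(X_i)$ in cohort $s$ and among controls. Each of $P$ and $P'$ has nonnegative entries that sum to at most one. By \eqref{eq:lip} and the choice of $\ell$, with probability approaching one all entries are at most $\eta^2/L$, in every grid. Then $\norm P,\norm{P'}\le\eta/\sqrt L$. In the two models, the cluster's residual in \eqref{eq:Vhat} equals $\chi'F_1$ or $\chi'F_2$ plus an error term that does not depend on $\chi$, where
\[F_1=u-\Big(\sum_bu_b\Big)P,\qquad F_2=F_1-v+\Big(\sum_bv_b\Big)P'.\]
Averaged over $\chi$, the two squared residuals add up to at least $\norm{F_1}^2+\norm{F_2}^2$. Since $u$ and $v$ have at most $L$ nonzero entries,
\[\norm{(F_1,F_2)-(u,u-v)}\le\eta(2\norm u+\norm v)\le4\eta\norm{(u,u-v)}.\]
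Thus $\norm{F_1}^2+\norm{F_2}^2\ge(1-4\eta)^2(\norm u^2+\norm{u-v}^2)$.

Next, because $u_b$ is a nonnegative integer,
\[u_b(u_b-1)+(u_b-v_b)^2\ge\tfrac12(v_b-1)_+^2.\]
For $u_b\le1$ the second term suffices, and for $u_b\ge2$ the left side is at least $(u_b-1)^2+(v_b-u_b)^2$. Each heavy control has weight at least $1+1/M$, so $(v_b-1)_+^2$ is at least $M^{-2}$ times the number of heavy controls that the cluster has in $b$. Therefore
\[\norm u^2+\norm{u-v}^2\ge\#\{\text{cohort-}s\text{ units in the cluster}\}+\frac{\#\{\text{heavy controls in the cluster}\}}{2M^2}.\]

\paragraph{Conclusion.} Sum over covered clusters, average over grids and discard the remaining terms of \eqref{eq:Vhat}, which are nonnegative. The sum of the two values of $n\hat V^\tau$, averaged over $(k,\chi)$, is at least $\vartheta n(N_s+\Gamma_n)/N_s^2$. On the event in \eqref{eq:Gamma}, this is at least $\vartheta(1+2\gamma)n/N_s$, and $n/N_s\to_\P1/p_s$. By \eqref{eq:theta}, with probability at least $\gamma/2-o(1)$ some model in the family has $n\hat V^\tau\ge(1+\gamma)V_n^\tau$. The family is finite and does not depend on $n$, which gives the result. $\square$

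\subsection*{Proof of Theorem \ref{thm:perc}}

Write $N=N_s$, $w_i=w_{is}$ and $\epsilon_i=\Delta\bar Y_i-\E[\Delta\bar Y_i|t_i^*,X_i]$. In this proof, ``treated'' refers to cohort $s$. For a component $c$, let $n_c$ be its number of treated units, which equals its control weight. Let $\Xi_c$ be the sum of $\epsilon_i$ over its treated units minus the sum of $w_j\epsilon_j$ over its controls, and let $\Xi=\sum_c\Xi_c$. Let $S_c$ be its residual in \eqref{eq:Vhat}.

\paragraph{Part 1.} Let $h(x)=\tau(x)-\tau$, and let $F_c$ be the sum of $h(X_i)$ over the treated units in $c$. Since $c$ is a union of matched sets,
\[S_c=F_c+\Xi_c+r_c,\qquad|r_c|\le n_c(CR+|\hat\tau-\tau|).\]
Write $\tilde O_\P$ for an order in probability up to powers of $\log n$. By Lemma \ref{lem:graph}(1), component sizes and weights are uniformly $\tilde O_\P(1)$. Hence $\sum_c(F_c+\Xi_c)^2=\tilde O_\P(n)$, while $\sum_cr_c^2=\tilde O_\P(1+n^{1-2/q})$ by Lemma \ref{lem:clt}. By the Cauchy--Schwarz inequality, the $r_c$ contribute $o_\P(n)$ to $\sum_cS_c^2$.

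Given $\F$, the sums $\sum_cF_c\Xi_c$ and $\sum_c\Xi_c^2$ have independent terms, variances $\tilde O_\P(n)$, and means $0$ and $\sum_iw_i^2\V[\epsilon_i|\F]$. The bound on diameters gives $\sum_cF_c^2=\sum_{i:\,t_i^*=s}n(i)h(X_i)^2+\tilde O_\P(n^{1-1/q})$. The expansion now follows from \eqref{eq:Vtau} and the law of large numbers.

If $h=0$, the excess term vanishes. Otherwise $|h|$ is bounded away from zero on a neighborhood of the closure of some open ball $O\subset\cX$. By Lemma \ref{lem:basic}(3), with probability bounded away from zero at least $n/C$ controls in $O$ have $K_M(j,s)\ge2$. The treated units that use them have $n(i)\ge2$ and lie within $R$ of $O$, and each uses at most $M$ of them. So the excess term does not converge to zero in probability.

\paragraph{A bound in the benchmark model.} Here $\hat\tau-\tau=\Xi/N$ and $S_c=\Xi_c-(n_c/N)\Xi$. Let $Q=\sum_iw_i^2=\V[\Xi|\F]$. Since $V_n^\tau=Q/(np_s^2)$ and $N\le Q=O_\P(n)$, consistency is equivalent to $\Upsilon_n=\sum_cS_c^2/Q\to_\P1$. Let $Q_3$ be the sum of $w_j^3$ over controls, so that $Q_3=O_\P(n)$. By the Cauchy--Schwarz inequality, any union of components with $k$ treated units satisfies
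\begin{equation}\label{eq:mass}
\sum_{i\in\text{union}}w_i^2\le k+(kQ_3)^{1/2}.
\end{equation}
Let $c_1$ be a component with $N\theta_n$ treated units, and let $Q'=\sum_{i\notin c_1}w_i^2$. Since $S_{c_1}=-\sum_{c\ne c_1}S_c$, each of $S_{c_1}^2$ and $\sum_{c\ne c_1}S_c^2$ has conditional mean at most $2Q'+2(1-\theta_n)Q$. By \eqref{eq:mass},
\begin{equation}\label{eq:collapse}
\E[\Upsilon_n|\F]\le8(1-\theta_n)+4(1-\theta_n)^{1/2}(NQ_3/Q^2)^{1/2}.
\end{equation}

\paragraph{Part 2.} We show that consistency is equivalent to $\theta_n\to_\P0$. If $\theta_n\to_\P0$, then $\max_c\V[\Xi_c|\F]=o_\P(n)$ by \eqref{eq:mass}. So $\sum_c\Xi_c^2$ has conditional mean $Q$ and variance $o_\P(n^2)$. Also $\sum_c(n_c/N)^2\Xi^2\le\theta_n\Xi^2=o_\P(n)$. Hence $\Upsilon_n\to_\P1$.

Conversely, suppose that $\Upsilon_n\to_\P1$. Given $\F$, $S_{c_1}$ is normal with mean zero, and the treated units alone contribute $N\theta_n(1-\theta_n)$ to its variance. For fixed $t\in(0,1/2)$ and $C$, the probability $\P[S_{c_1}^2>2Q|\F]$ is therefore bounded away from zero on $\{t\le\theta_n\le1-t,\ Q\le CN\}$. It follows that $\P[t\le\theta_n\le1-t]\to0$ for every such $t$, and hence along some sequence $t_n\downarrow0$. By \eqref{eq:collapse}, $\Upsilon_n\1(\theta_n>1-t_n)\to_\P0$, so $\P[\theta_n>1-t_n]\to0$ as well. Thus $\theta_n\to_\P0$.

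Let $\zeta^*$ be the supremum of the reuse rates of all shares for which $\theta_n\to_\P0$. By Lemma \ref{lem:graph}(3), it has the stated property. By parts 1 and 2 of that lemma, $\zeta_0\le\zeta^*\le\zeta_1(q,\kappa,1/2)$.

\paragraph{Part 3.} Let $\zeta\ge\max\{1,\zeta_1(q,\kappa,\varepsilon')\}$. The control weights sum to $N$, so $Q\ge N^2/N_0$. On $\mathcal E_n$, Lemma \ref{lem:basic}(2) gives $\E[Q_3|\tstar]\le CN_0\zeta^3/M^3\le CN^3/N_0^2$, with constants depending only on $q$ and $\kappa$. Hence $\E[NQ_3/Q^2|\tstar]\le C$ on $\mathcal E_n$, and \eqref{eq:collapse} gives $\limsup_n\E[\Upsilon_n\1(\mathcal E_n)]\le C\sqrt{\varepsilon'}$. Since $\Xi/\sqrt Q$ is standard normal, for any $t>0$ the coverage probability is at most
\[\P[|\Xi|/\sqrt Q\le1.96t]+\P[\Upsilon_n>t^2]\le2t+C\sqrt{\varepsilon'}/t^2+o(1).\]
Take $t=\varepsilon/4$ and then $\varepsilon'$ small. $\square$

\subsection*{Proof of Theorem \ref{thm:valid}}

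We use the scalar notation and the subsequences from the proof of Lemma \ref{lem:clt}. Let $\F^+$ be generated by $\F$ and all the draws in the construction. Let $\Xi_c=\sum_{i\in c}\xi_i$ and $\Xi=\sum_c\Xi_c$. Given $\F^+$, the $\Xi_c$ are independent with mean zero and variances $Q_c=\sum_{i\in c}v_i$. Let $Q=\sum_cQ_c$.

\paragraph{Expansion.} Let $S_c=\sum_{i\in c}\sum_sw_{is}\psi_{is}(\beta)$ and $S=\sum_cS_c$, and let $\hat H_c$ be the contribution of cluster $c$ to $\hat H$. Since $S=\hat H(\hat\beta-\beta)$,
\[\hat S_c=(S_c-S/G)-(\hat H_c-\hat H/G)(\hat\beta-\beta).\]
Lemma \ref{lem:totals}, applied to the entries of $Z_{is}'Z_{is}$, gives
\begin{equation}\label{eq:Hc}
\sum_c\norm{\hat H_c-\hat H/G}^2=O_\P(n).
\end{equation}
Now apply the same lemma to the conditional means of the scores. Since $\hat\beta\to_\P\beta$, for any $a$ we obtain
\begin{equation}\label{eq:score}
a'H^{-1}\hat S_c=T_c+\Xi_c-\Xi/G+r_c,\qquad\sum_cr_c^2=o_\P(n),\qquad\frac1n\sum_kz_k^2\to_\P\Omega.
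\end{equation}
In particular $\sum_c\norm{\hat S_c}^2=O_\P(n)$. Replacing $\hat H/n$ by $H$ then yields
\begin{equation}\label{eq:quad}
n\,a'\hat Va=\frac1n\sum_c(T_c+\Xi_c-\Xi/G)^2+o_\P(1).
\end{equation}

Given $\F$, each unit's cluster is uniformly distributed, and assignments in different cells are independent. By the Cauchy--Schwarz inequality and Lemmas \ref{lem:basic}(2) and \ref{lem:cells},
\begin{equation}\label{eq:Qc}
\E\Big[\sum_c(Q_c-Q/G)^2\Big|\F\Big]\le\sum_b\Big(\sum_{i\in b}v_i\Big)^2\le\max_b\#\{i\in b\}\sum_iv_i^2=o_\P(n^2).
\end{equation}

\paragraph{Part 1.} Since $\sum_cT_c=0$, the sum in \eqref{eq:quad} equals $\sum_cT_c^2+\sum_c\Xi_c^2+2\sum_cT_c\Xi_c-\Xi^2/G$. The last term is $o_\P(n)$. For the first,
\[\sum_cT_c^2=\Big(1-\frac1G\Big)\sum_kz_k^2+2\sum_{k<l}z_kz_l\Big(\1(d_k=d_l)-\frac1G\Big).\]
Given $\F$, the summands in the second sum are uncorrelated with mean zero, so that term has variance at most $2(\sum_kz_k^2)^2/G=o_\P(n^2)$. Thus $\sum_cT_c^2=n\Omega+o_\P(n)$.

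By \eqref{eq:Qc} and $G\to\infty$, $\sum_cQ_c^2=o_\P(n^2)$. Hence
\begin{equation}\label{eq:four}
\sum_c\E[\Xi_c^4|\F^+]\le3\sum_cQ_c^2+\sum_i\E[\xi_i^4|\F]=o_\P(n^2),
\end{equation}
and $\sum_c\Xi_c^2=Q+o_\P(n)$. Finally, given $\F^+$, the sum $\sum_cT_c\Xi_c$ has mean zero and variance at most $\max_cQ_c\sum_cT_c^2=o_\P(n^2)$. Therefore $a'(n\hat V-V_n)a\to_\P0$. This holds for every $a$, which gives convergence of the matrix.

\paragraph{Part 2.} For $G\to\infty$, the claim follows from part 1 and Lemma \ref{lem:clt}. Let $G$ be fixed, and let $\Pi$ be the $G\times G$ matrix that subtracts the mean of a vector. Given $\F$, Lemma \ref{lem:totals} and Lindeberg's theorem give $(T_c)_c/\sqrt n\to_\mathcal{D}\mathcal N(0,\Omega\Pi/G)$ in probability. By \eqref{eq:Qc}, $Q_c/n\to_\P\omega/G$. So given $\F^+$, Lyapunov's theorem gives $(\Xi_c)_c/\sqrt n\to_\mathcal{D}\mathcal N(0,\omega I/G)$ in probability. These limits are nonrandom. Conditioning the joint characteristic function first on $\F^+$ and then on $\F$ shows that the two vectors and $n^{-1/2}\sum_ih_{t_i^*}(X_i)$ are asymptotically independent.

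The sum of iid normal variables is independent of their deviations from the mean. Hence $\sqrt n\,a'(\hat\beta-\beta-B_n)$ and $(T_c+\Xi_c-\Xi/G)_c/\sqrt n$ converge jointly to independent $\mathcal N(0,\Omega+\omega)$ and $\mathcal N(0,(\Omega+\omega)\Pi/G)$ limits, with $\Omega+\omega>0$. The squared norm of the latter is distributed as $(\Omega+\omega)\chi^2_{G-1}/G$, and the claim follows from \eqref{eq:quad}.

\paragraph{Part 3.} Let $c_1^*,\ldots,c_G^*$ be the resampled clusters. Then $\hat\beta^*-\hat\beta=(\sum_l\hat H_{c_l^*})^{-1}\sum_l\hat S_{c_l^*}$. Under $\P^*$, the matrix $n^{-1}\sum_l\hat H_{c_l^*}$ has mean $\hat H/n$, and its entries have variance $O_\P(1/n)$ by \eqref{eq:Hc}. The vectors $\hat S_{c_l^*}/\sqrt n$ are iid with mean zero, and by part 1 their sum has covariance $HV_nH+o_\P(1)$. Moreover,
\[\sum_c\E[T_c^4|\F]\le\sum_kz_k^4+3\Big(\sum_kz_k^2\Big)^2/G=o_\P(n^2).\]
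With \eqref{eq:score} and \eqref{eq:four}, this gives $\max_c\norm{\hat S_c}=o_\P(\sqrt n)$. By Lindeberg's theorem, the bootstrap law of $\sqrt n\,a'(\hat\beta^*-\hat\beta)$ converges in probability to $\mathcal N(0,\Omega+\omega)$. This is also the limit of the sampling law. It is continuous, so the convergence is uniform in $z$.

\paragraph{Part 4.} Let $y_c=\sum_{i\in c}\sum_sw_{is}$, with average $\bar y\le2n/G$. Cluster $c$ has at most $My_c$ units. If it has more than $4Mn/G$, then $y_c>4n/G\ge2\bar y$, and so $y_c\le(G/n)(y_c-\bar y)^2$. By Lemma \ref{lem:totals} with $g_s^1=g_s^0=1$, such clusters contain $O_\P(G)=o_\P(n)$ units in total. $\square$

\section{Proofs of Auxiliary Results}

Let $\nu_0$ and $\nu_s$ be the laws with densities $f_0$ and $f_s$, so that $\nu_s\le\kappa^2\nu_0$. Let $\B(x,r)$ be the closed ball with center $x$ and radius $r$. For $x\in\cX$ and $t\ge1$, we use:
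\begin{align}
\nu_0(\B(x,tr))&\le\kappa t^q\,\nu_0(\B(x,r)),\label{eq:doub}\\
\nu_s\{y:\nu_0(\B(x,\norm{y-x}))\le u\}&\le\kappa^2u,\label{eq:pit}\\
\P[\mathrm{Binomial}(N,u)\le k]&\le\exp(k-Nu/2).\label{eq:chern}
\end{align}
The first holds because contraction toward $x$ maps the convex set $\cX$ into itself. The second is the probability integral transform, and the third is a Chernoff bound.

\subsection*{Proof of Lemma \ref{lem:basic}}

\paragraph{Part 1.} By \eqref{eq:doub}, $\nu_0(\B(x,r))\ge r^q/C$ for $r$ up to the diameter of $\cX$. Apply \eqref{eq:chern} and a union bound.

\paragraph{Part 2.} Condition on $\tstar$ and $X_j=x$, and fix $k$ units of cohort $s$. Let $y$ be the covariate value among them that is farthest from $x$, and let $u=\nu_0(\B(x,\norm{y-x}))$. By \eqref{eq:pit}, $\P[u\le t]\le(\kappa^2t)^k$. By \eqref{eq:doub}, $\nu_0(\B(y,\norm{y-x}))\ge u/(2^q\kappa)$. If all $k$ units use $j$, this ball contains fewer than $M$ of the other controls. By \eqref{eq:chern}, the conditional probability of this event is at most $\min\{1,e^{M(1-\lambda u)}\}\le e^{1-\lambda u}$, where $\lambda=(N_0-1)/(2^{q+1}\kappa M)$. Since $\E[e^{-\lambda u}]\le k!(\kappa^2/\lambda)^k$, the $k$-th factorial moment of $K_M(j,s)$ is at most
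\[e\,k!\,(N_s\kappa^2/\lambda)^k\le e\,k!\,(2^{q+2}\kappa^3\zeta)^k\quad\text{on }\mathcal E_n.\]
Ordinary moments are fixed linear combinations of factorial moments.

\paragraph{Part 3.} Let $r=n^{-1/q}$ and condition on unit $j$ being a control at a point $x$ in a fixed closed ball inside $O$. Consider the event that $M+1$ other units belong to cohort $s$ and lie in $\B(x,r)$, while all remaining units lie outside $\B(x,3r)$. For large $n$, its probability is at least $\binom{n-1}{M+1}(Cn)^{-M-1}(1-C/n)^n$, which is bounded away from zero. On this event $j$ is the nearest control of all $M+1$ units.

\paragraph{Part 4.} Fix $r$ and $k$. Define $\tilde v_i$ as $v_i$, but count only the matches at distance at most $rn^{-1/q}$, and set $\tilde v_i=0$ if their total exceeds $k$. Then $\tilde v_i$ is bounded and depends only on the units within $2rn^{-1/q}$ of $X_i$. Resampling one unit changes only the terms near its old or new position, and their number has a bounded second moment. By the Efron--Stein inequality, $\V[n^{-1}\sum_i\tilde v_i]=O(1/n)$.

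The number of $i$ with $v_i\ne\tilde v_i$ is at most $M\#\{l:R_l>rn^{-1/q}\}+Mn/k$. By parts 1 and 2 and the Cauchy--Schwarz inequality, for any $\varepsilon>0$ we can choose $r$ and $k$ so that $n^{-1}\sum_i|v_i-\tilde v_i|\le\varepsilon$ with probability at least $1-\varepsilon$ for large $n$. The claim follows with $\omega_n$ a median of $n^{-1}\sum_iv_i$. $\square$

\subsection*{Proof of Lemma \ref{lem:graph}}

\paragraph{Part 1.} It suffices to show that, with probability approaching one, every component has diameter at most $CR\log n$. The bound on diameters then follows from Lemma \ref{lem:basic}(1). The bound on sizes follows from a binomial tail bound and a union bound, since a ball of radius $(\log n)^3n^{-1/q}$ around a unit contains $O((\log n)^{3q})$ units on average. If $M=1$, every component has diameter at most $2R$.

If $q=1$, sort all units by $X_i$ and split them into consecutive blocks of $2M$. Given the covariates, each block consists only of controls with probability bounded away from zero, independently across blocks. With probability approaching one, every run of $C\log n$ blocks contains such a block. Treated units on its left can use only its first $M$ controls or controls farther left, and symmetrically on its right. So no component has treated units on both sides, and each has $O(\log n)$ treated units.

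Now consider small $\zeta$, and condition on $\tstar$ in $\mathcal E_n$. For $i$ in cohort $s$, let $\B_i=\B(X_i,R_i)$. Two units that share a match have intersecting balls. Call $k$ distinct units of cohort $s$ a chain if consecutive balls intersect and no other pair does. A shortest path in the intersection graph of the balls is a chain, and so is each initial segment of it. It therefore suffices to exclude chains of length $k=\lceil3\log n\rceil$.

Define the level of $i$ as $m_i=\lceil N_0\nu_0(\B_i)/M\rceil\ge1$. Its inner ball is the smallest ball centered at $X_i$ with $\nu_0$-mass $(m_i-1)M/N_0$. This ball lies inside $\B_i$ and contains fewer than $M$ controls. Fix units, labeled $1,\ldots,k$, and values $m_1,\ldots,m_k$. If the units form a chain with these levels, then two conditions hold.

First, $\norm{X_{l+1}-X_l}\le2\max\{R_l,R_{l+1}\}$. So $\B(X_l,\norm{X_{l+1}-X_l})$ lies in $\B(X_l,2R_l)$ or in $\B(X_{l+1},4R_{l+1})$. By \eqref{eq:doub}, its mass is at most $4^q\kappa\,m_lm_{l+1}M/N_0$. These mass bounds involve only the treated covariates. By \eqref{eq:pit}, they all hold with probability at most $\prod_{l<k}4^q\kappa^3m_lm_{l+1}M/N_0$.

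Second, the inner balls with odd indices are disjoint and each contains fewer than $M$ controls. Given the treated covariates, these balls are fixed. Apply \eqref{eq:chern} to the union of those with $m_l\ge6$, for which $M-(m_l-1)M/2\le-m_l/4$. The conditional probability is at most $\prod_{l\text{ odd}}e^{2-m_l/4}$. The same holds for even indices. The probability of both events is at most the geometric mean of the two bounds, which is $\prod_le^{1-m_l/8}$.

Let $C_0=\sum_{m\ge1}m^2e^{1-m/8}$. Summing over levels and units, and using $MN_s/N_0\le2\zeta$, the expected number of chains is at most $nC_0(2\cdot4^q\kappa^3C_0\zeta)^{k-1}$. For $\zeta\le\zeta_0=(4^{q+1}\kappa^3C_0)^{-1}$, this is at most $nC_02^{1-k}\to0$.

\paragraph{Part 2.} In this part, constants depend only on $q$ and $\kappa$. Condition on units 1 and 2 belonging to cohort $s$, with covariates at distinct interior points $x$ and $y$ of $\cX$. We bound the probability that they lie in different components.

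Measure lengths in units of $(M\,\mathrm{vol}(\cX)/(np_\infty))^{1/q}$. For large $n$, the other $n-2$ units give a control intensity between $M/(2\kappa)$ and $\kappa M$, and a cohort-$s$ intensity of at least $\zeta/(2\kappa)$. Fix $A\ge2$ and let $\delta=A^{-2q}$. In a plane through $x$ and $y$, take a square lattice with mesh in $[A,2A]$ that has $x$ and $y$ as vertices on one lattice line. Restrict it to the rectangle extending $L_n=\lceil(\log n)^2\rceil$ steps beyond the segment $[x,y]$ in all four directions.

For large $n$, the $2A$-neighborhood of the rectangle lies in $\cX$. Its probability is $O(n^{1/q-1}(\log n)^2)=o(1)$, because $q\ge2$. The total variation distance between $\mathrm{Binomial}(N,u)$ and $\mathrm{Poisson}(Nu)$ is at most $u$ \citep{BH}. At a cost of $o(1)$ in probability, we may therefore treat the controls and the other cohort-$s$ units in this neighborhood as independent Poisson processes.

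For a point $z$ in the rectangle, let $j(z)$ be its nearest control and $r(z)$ the distance to it. Call $z$ good if:
\begin{enumerate}
\item[(i)] $r(z)\le A$;
\item[(ii)] fewer than $M$ controls other than $j(z)$ lie within $r(z)+4\delta$ of $z$;
\item[(iii)] some unit of cohort $s$ lies within $\delta$ of $z$.
\end{enumerate}
If $z$ is good, every treated unit within $2\delta$ of $z$ is matched to $j(z)$. Indeed, any control at least as close to that unit as $j(z)$ lies within $r(z)+4\delta$ of $z$.

Conditions (i) and (iii) fail with probabilities at most $e^{-A^q/C}$ and $e^{-\zeta\delta^q/C}$. Given $r(z)\le A$, the count in (ii) is Poisson with mean $\lambda\le CM\delta A^{q-1}$. Since $M\ge2$, it reaches $M$ with probability at most $\lambda^2/(M(M-1))\le C\delta^2A^{2q-2}$.

Mark at most $3A/\delta$ points on each lattice edge, including its endpoints, with spacing at most $\delta$. Call the edge open if all of them are good, and closed otherwise. An edge is closed with probability at most
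\[\eta=3A^{2q+1}\big(e^{-A^q/C}+e^{-\zeta\delta^q/C}\big)+C/A.\]
This can be made arbitrarily small by choosing first $A$ and then $\zeta$ large, uniformly in $M$. If $z$ and $z'$ are consecutive good marked points, the treated unit near $z'$ is matched to both $j(z)$ and $j(z')$. An open path from $x$ to $y$ therefore puts units 1 and 2 in the same component.

The state of an edge depends only on the points within $2A$ of it. Any set of $k$ edges contains at least $k/D$ edges at mutual distances above $4A$, for an absolute constant $D$. So all $k$ are closed with probability at most $\eta^{k/D}$.

If there is no open path, some minimal set of closed edges separates $x$ from $y$ in the rectangle. By planar duality, it forms a cycle in the dual graph. If the cycle avoids the outer face, it surrounds $x$ or $y$, and there are at most $2k3^k$ such cycles of length $k$. Otherwise it crosses $[x,y]$ and reaches the outer face, so it contains a self-avoiding path of $L_n$ edges starting at that crossing. There are at most $2n3^{L_n}$ such paths. If $3\eta^{1/D}\le1/2$, the probability that units 1 and 2 are in different components is thus at most
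\[\sum_{k\ge4}2k(3\eta^{1/D})^k+o(1).\]
Choose $\eta$ so that the sum is at most $\varepsilon$. By Fatou's lemma, the same asymptotic bound holds after integrating over $x$ and $y$.

Let $n_c$ be the number of cohort-$s$ units in component $c$. The number of ordered pairs in different components is $\sum_cn_c(N_s-n_c)\ge N_s^2(1-\theta_n)$, and its mean is at most $n^2p_s^2(\varepsilon+o(1))$. The claim follows since $N_s/n\to_\P p_s$.

\paragraph{Part 3.} Let $(p_s',p_\infty')$ have a smaller reuse rate. Given a sample size $n'$ under these shares, with counts $N_s'$ and $N_0'$, set $n=\lfloor n'p_\infty'/p_\infty\rfloor$. Let $k$ be an integer nearest to $(np_s+n'p_s')/2$. Then $N_s'\le k$ and $k\le N_s$ with probability approaching one.

Fix $\varepsilon>0$. Let $g(k_0,k_1)$ be the probability that, with $k_0$ controls and $k_1$ treated units, some component has at least $\varepsilon n'$ treated units. Adding a treated unit leaves all existing matches unchanged, so $g$ is nondecreasing in $k_1$. By hypothesis $\E[g(N_0,N_s)]\to0$, and so $g(N_0,k)\to_\P0$.

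The binomial variables $N_0$ and $N_0'$ have means within one of each other and variances of order $n$. By the de Moivre--Laplace local limit theorem, the ratio of their probability functions is bounded above and below within any fixed number of standard deviations of the mean. Hence $g(N_0',k)\to_\P0$, and so $\E[g(N_0',N_s')]\to0$. $\square$

\subsection*{Proof of Lemma \ref{lem:cells}}

The sum of squared cell counts has mean at most $n+Cn^2\ell_n^q=o(n^2)$, which gives the first claim.

Let $\bar W_{bs}=\sum_{j\in b}K_M(j,s)/M\ge W_{bs}$. The sum $\sum_b|\bar W_{bs}-n_{bs}|$ is at most twice the number of treated units with a match outside their own cell. For any $\eta>0$, such a unit either has $R_i>\eta\ell_n$ or lies within $\eta\ell_n$ of a grid hyperplane. The first event has probability $o(1)$, since $n\ell_n^q\to\infty$, and the second has probability at most $C\eta$. Hence
\begin{equation}\label{eq:cross}
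\sum_b|\bar W_{bs}-n_{bs}|=o_\P(n).
\end{equation}
The second claim follows because $0\le\bar n_{bs}-n_{bs}\le1+|\bar W_{bs}-n_{bs}|$ and $J=o(n)$.

For the last claim, we first show that exclusive controls carry a non-negligible weight in most cells. Condition on the covariates and on which units are controls. This fixes the matches. The cohorts of the treated units are then independent, and each equals $s$ with probability at least $\underline p=p_s/\kappa^2$. Fix $k$. Let $I_b$ be the number of controls in $b$ with $1\le K_M(j)\le k$, and let $I_{bs}$ be the number of them that are exclusive to $s$.

Each of these controls is exclusive to $s$ with probability at least $\underline p^k$, and shares a treated unit with fewer than $kM$ other controls. So $I_{bs}$ has conditional mean at least $\underline p^kI_b$ and variance at most $kMI_b$. Its absolute deviation $\Delta_b$ from the conditional mean therefore satisfies $\E[\sum_b\Delta_b]\le(kMJn)^{1/2}=o(n)$. Since $MW_{bs}\ge I_{bs}$,
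\[\bar W_{bs}\le\frac{kI_b}M+\sum_{j\in b}K_M(j)\1(K_M(j)>k)\le\frac k{\underline p^k}(W_{bs}+\Delta_b)+\frac1k\sum_{j\in b}K_M(j)^2.\]
Let $\eta=\underline p^k/(2k)$. In a cell with $W_{bs}<\eta n_{bs}$, the term $kW_{bs}/\underline p^k$ is less than $n_{bs}/2$. Together with \eqref{eq:cross}, this gives
\begin{equation}\label{eq:excl}
\sum_bn_{bs}\1(W_{bs}<\eta n_{bs})\le\frac2k\sum_jK_M(j)^2+o_\P(n).
\end{equation}

Let $u_b=W_{bs}^2/\bar n_{bs}$. The definition of $m_{bs}$ gives $0\le\bar n_{bs}-W_{bs}^2/m_{bs}\le\bar n_{bs}/(1+u_b)$. In a cell with $W_{bs}\ge\eta n_{bs}$ we have $u_b\ge\eta^2n_{bs}$, and so $n_{bs}/(1+u_b)\le\eta^{-2}$. By the second claim and \eqref{eq:excl},
\[\sum_b\left|W_{bs}^2/m_{bs}-n_{bs}\right|\le\frac J{\eta^2}+\frac2k\sum_jK_M(j)^2+o_\P(n).\]
The result follows from Lemma \ref{lem:basic}(2), since $k$ is arbitrary. $\square$

\subsection*{Proof of Lemma \ref{lem:totals}}

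\paragraph{Rounding.} Condition on $\F$ and on the draws in step 1. Consider a stratum with $N$ units, target shares $\pi_c$ and average $\bar y$. The number $N_c$ assigned to cluster $c$ has mean $N\pi_c$ and equals $\lfloor N\pi_c\rfloor$ or $\lceil N\pi_c\rceil$, so $\V[N_c]\le\min\{1,N\pi_c\}$. Given $N_c$, the assigned units are a simple random sample from the stratum. With sums restricted to the stratum,
\[\sum_{i\in c}y_i-\pi_c\sum_iy_i=(N_c-N\pi_c)\bar y+\sum_{i\in c}(y_i-\bar y).\]
Given $N_c$, the last term has mean zero and variance at most $(N_c/N)\sum_i(y_i-\bar y)^2$. The left side therefore has mean zero, and its variances sum over $c$ to at most
\[\min\{G,N\}\bar y^2+\sum_i(y_i-\bar y)^2.\]

Within a stratum, $|\bar y|\le C(1+K_M(i))$ and $|y_i-\bar y|\le C\ell_n(1+K_M(i))$. For fixed $k$, the number of strata with $K_M(i)\le k$ is $O(J)$. Let $r_c'$ be the total of these errors over strata, which are independent. Then $\sum_c(r_c')^2$ has conditional mean at most
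\[C_kJG+\frac Ck\sum_i(1+K_M(i))^3+C\ell_n^2\sum_i(1+K_M(i))^2,\]
where $C_k$ depends on $k$. Since $JG=o(n)$ and $k$ is arbitrary, $\sum_c(r_c')^2=o_\P(n)$.

\paragraph{Target shares.} By step 2 of the construction,
\[\sum_{i\in c}y_i-\frac1G\sum_iy_i=\sum_{b,s}\Big(\pi_{bsc}-\frac1G\Big)F_{bs}+r_c',\]
where
\[F_{bs}=\rho_{bs}\sum_{i\in b:\,t_i^*=s}g_s^1(X_i)+\sum_{j\in b\text{ exclusive to }s}w_{js}\,g_s^0(X_j).\]
Fix a point $x_b$ in each cell, and let $F_{bs}'=F_{bs}-W_{bs}h_s(x_b)$. Since $W_{bs}=\rho_{bs}\bar n_{bs}$,
\[|F_{bs}'|\le C\rho_{bs}(\bar n_{bs}-n_{bs}+\ell_n\bar n_{bs}).\]
Let $r_c''=\sum_{b,s}(\pi_{bsc}-1/G)F_{bs}'$. We have $\sum_c\V[\pi_{bsc}|\F]\le1/m_{bs}$ and $m_{bs}>\rho_{bs}^2\bar n_{bs}$. By Lemma \ref{lem:cells},
\[\E\Big[\sum_c(r_c'')^2\Big|\F\Big]\le\sum_{b,s}\frac{(F_{bs}')^2}{m_{bs}}\le C\sum_{b,s}(\bar n_{bs}-n_{bs}+\ell_n^2\bar n_{bs})=o_\P(n).\]
The decomposition thus holds with $r_c=r_c'+r_c''$ and with $z_k=W_{bs}h_s(x_b)/m_{bs}$ for each of the $m_{bs}$ labels drawn for $(b,s)$.

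Finally, Lemma \ref{lem:cells} gives $\max_kz_k^2\le C\max_{b,s}\bar n_{bs}=o_\P(n)$ and
\[\sum_kz_k^2=\sum_{b,s}\frac{W_{bs}^2}{m_{bs}}h_s(x_b)^2=\sum_s\sum_{i:\,t_i^*=s}h_s(X_i)^2+o_\P(n).\]
The limit follows from the law of large numbers, and the last claim from $\E[\sum_cT_c^2|\F]\le\sum_kz_k^2$. $\square$

\end{document}
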